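# Symmetry-preserving observers for non-free actions with a non-reductive residual group

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnabel, Martin and Rouchon described all symmetry-preserving pre-observers near a point where the symmetry group acts locally freely. We give a global description, by finitely many free gain functions, when normalization leaves a residual group $H$. We assume that $H$ is real algebraic, acts through rational linear representations, and has a unipotent radical of dimension at most one. This covers a shear, a one-dimensional Galilean boost or an affine change of scale, combined with any reductive group. The action need be neither free nor proper. The proof rests on a $C^\infty$ counterpart of Weitzenböck's finiteness theorem. Counterexamples to Hilbert's fourteenth problem show that the bound on the radical cannot be raised in general; for dimension two this uses a recent preprint. The results concern the structure of observers, not their convergence.

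## I. Introduction

The main theorem of Bonnabel, Martin and Rouchon [1] writes every invariant pre-observer of an invariant system as
$$\dot{\hat x}=f(\hat x,u)+\sum_{i=1}^n \mathcal L_i(I,E)\,w_i(\hat x),\qquad \mathcal L_i(I,0)=0. \tag{1}$$
Here $(w_i)$ is an invariant frame, $I$ is a list of invariants, and $E$ is an invariant output error. Design is thus reduced to the choice of finitely many functions. The theorem is local and requires a locally free action on the state space. Simple symmetries violate this requirement. For example, a change of the reference enthalpy in a tank is a shear that fixes the states of zero mass, and no invariant frame exists at those states.

Later work treats homogeneous spaces [2], [3], proper actions of constant rank [4], and weaker notions of symmetry [5], [6]. On the side of invariant theory, Schwarz [7] and Poénaru [8], the latter using an argument of Malgrange, describe the smooth invariant and equivariant maps of compact groups. Luna [9] studies smooth scalar invariants of reductive groups. These results do not apply to a shear, which is not reductive. For a shear, Weitzenböck [10] proved that the *polynomial* invariants are finitely generated. To our knowledge, no finite description of the smooth equivariant maps was known.

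We obtain such a description for every rational representation of every real algebraic group whose unipotent radical has dimension at most one (Theorem 2). When the residual group is of this kind, it gives a global extension of (1), valid on the singular orbits as well (Theorem 1). Theorem 3 shows that neither the bound on the radical nor the linearity can be dropped.

Two ideas are borrowed. The passage from a shear to $SL_2$ acting on an auxiliary plane is the classical transfer argument, as in Seshadri's proof of Weitzenböck's theorem [11]. The induction over slices in the preparatory Lemma 5 follows the strategy of Schwarz and Luna. The new difficulty is that a transferred smooth map, unlike a polynomial one, need not extend across the origin of the plane. We show that it extends up to a remainder that is flat on an explicit set. We then parametrize that remainder with a moving frame and two further invariants.

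Section II contains the assumptions, theorems and proofs. Section III gives two examples.

## II. Invariant systems and pre-observers

### A. Corrections, terms and gains

Smooth means $C^\infty$. A map is *flat* at a point if it vanishes there together with all its derivatives.

Let a Lie group $G$ act on the state, input and output spaces $\mathcal X,\mathcal U,\mathcal Y$ by $\varphi_g,\psi_g,\varrho_g$. We consider a smooth system $\dot x=f(x,u)$, $y=h(x,u)$, such that
$$f(\varphi_g x,\psi_g u)=D\varphi_g(x)f(x,u),\qquad h(\varphi_g x,\psi_g u)=\varrho_g h(x,u).$$

**Definition 1.** A *correction* is a smooth map $C(\hat x,u,y)\in T_{\hat x}\mathcal X$ that vanishes when $y=h(\hat x,u)$ and satisfies
$$C(\varphi_g\hat x,\psi_gu,\varrho_gy)=D\varphi_g(\hat x)\,C(\hat x,u,y).$$

The system $\dot{\hat x}=F(\hat x,u,y)$ is a smooth invariant pre-observer in the sense of [1] exactly when $F-f$ is a correction.

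**Definition 2.** A *term* is a triple $(\Omega,I,C)$, where $\Omega$ is an invariant open set, $I:\Omega\to(0,\infty)^d\times\mathbb R^k$ is a smooth invariant map, and $C$ is a correction on $\Omega$. A *gain* for this term is any smooth function $\ell$ on $\mathbb R^d\times\mathbb R^k$ that vanishes outside $(0,\infty)^d\times\mathbb R^k$. We allow $d=0$. The product $\ell(I)C$ is extended by zero outside $\Omega$.

A finite family of terms is *complete* if:

1. for every gain, $\ell_j(I_j)C_j$ is smooth everywhere and flat outside $\Omega_j$;
2. every globally defined correction is a sum $\sum_j\ell_j(I_j)C_j$.

We use the same words with smooth equivariant maps between two representations in place of corrections.

### B. Basic assumptions

An *algebraic group* will mean a subgroup of finite index in a real algebraic matrix group. A *module* is a finite-dimensional real representation whose entries are polynomials in those of $g$ and $g^{-1}$.

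By Mostow's theorems [12], a reductive algebraic group can be realized as one that is stable under transposition, and we always do so. By the same theorems, an algebraic group with a one-dimensional unipotent radical has the form
$$H=L\ltimes\{\mathsf u(c):c\in\mathbb R\},\qquad l\,\mathsf u(c)\,l^{-1}=\mathsf u(\chi(l)c), \tag{2}$$
with $L$ reductive and $\chi$ a rational character. On each module, $\mathsf u(c)=\exp(c\mathsf N)$ with $\mathsf N$ nilpotent.

We assume that $G$ has a closed subgroup $H$ with the following properties.

* **(A1)** $H$ is an algebraic group whose unipotent radical has dimension at most one.
* **(A2)** $\mathcal X=G\times_H\mathcal X_0$ for an $H$-module $\mathcal X_0$. The spaces $\mathcal U$ and $\mathcal Y$ are $H$-modules.
* **(A3)** There are an $H$-module $W_0$ and a smooth $H$-equivariant family of linear isomorphisms $w(x_0):W_0\to T_{x_0}\mathcal X$, for $x_0\in\mathcal X_0$.

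Here $G\times_H\mathcal X_0$ is the quotient of $G\times\mathcal X_0$ by $(ga,x_0)\sim(g,ax_0)$, $a\in H$. Thus $H$ is the group that remains once the state has been normalized into $\mathcal X_0$. Only $H$ has to act linearly. For trivial $H$ these are the base and fiber coordinates of [1], taken globally. For $H=G$, (A3) is automatic.

### C. Minimal vectors, tubes and tempered functions

Throughout, $T$ is a Euclidean space of parameters with trivial action. We fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The notation $O(s^\infty)$ means $O(s^k)$ for every $k$, as $s\downarrow0$.

Let $\|g\|$ be the largest operator norm of $g$ and $g^{-1}$ on the modules involved. A smooth equivariant map satisfies
$$|\partial^m\Phi(t,v)|\le\|g\|^{m+1}\,|\partial^m\Phi(t,gv)|. \tag{3}$$
We also use Hestenes' lemma without further mention: if a map is smooth off a closed set and all its derivatives tend to zero at that set, then its extension by zero is smooth and flat there.

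#### 1) Semialgebraic estimates

Our reference is [13]. A *Nash* map is a smooth semialgebraic map. A function on an open semialgebraic set $D$ is *moderate* if it is dominated by a locally bounded semialgebraic function on $D$. It is *tempered* if it is smooth and all its derivatives, of every order $\ge0$, are moderate.

Suppose $D=\{\sigma_0>0\}$, with $\sigma_0:\mathbb R^n\to[0,1]$ continuous and semialgebraic. Then every moderate function $a$ satisfies, for some $N$,
$$|a(v)|\le \mathrm{const}\cdot\big((1+|v|)/\sigma_0(v)\big)^N. \tag{4}$$
Indeed, the supremum of a dominating function on the compact set $\{1+|v|\le s\sigma_0(v)\}$ is semialgebraic in $s$, so it grows at most polynomially.

Nash functions are tempered. Tempered functions are stable under sums, products, composition with $\beta$, inversion of functions $\ge1$, and precomposition with Nash maps. Temperedness can be checked on a finite open semialgebraic cover, by taking the minimum of the bounds. It can also be checked after pulling back by a surjective Nash submersion: lift the coordinate fields to Nash fields, and take the infimum of each bound over the fibers.

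Efroymson's theorem [13, §8.8] states that a continuous semialgebraic function on $D$ can be approximated by a Nash function within any positive continuous semialgebraic tolerance.

#### 2) Minimal vectors

Let $\Gamma$ be reductive, with Lie algebra $\mathfrak g$. Then $\Gamma=K\exp\mathfrak p$, where $K$ consists of the orthogonal elements of $\Gamma$ and $\mathfrak p$ of the symmetric elements of $\mathfrak g$. Give each module $V$ an inner product for which $K$ is orthogonal and $\mathfrak p$ is symmetric. The vectors of minimal norm in their orbits form the set
$$\mathcal M=\{v:\langle\xi v,v\rangle=0\text{ for all }\xi\in\mathfrak p\}.$$
Write $s^\xi=\exp(\xi\log s)$. We use three standard facts; see [14], [15, Theorem 3.2] and [16, Theorem 1.1].

* **(R1)** The closure of $\Gamma v$ contains a unique closed orbit. It meets $\mathcal M$ in a single $K$-orbit $\pi(v)$, which lies in that closed orbit. The map $\pi:V\to\mathcal M/K$ is continuous.
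* **(R2)** For some $\xi\in\mathfrak p$, the curve $s^\xi v$ converges as $s\downarrow 0$ to a point of that closed orbit.
* **(R3)** The invariant polynomials form a finitely generated algebra, over which the equivariant polynomial maps into any module are finitely generated. If $v\in\mathcal M$ lies outside a submodule, some invariant polynomial vanishes on the submodule and not at $v$.

The last assertion holds because $v$ is also minimal for the complexified group, so its complex orbit is closed. Note that $\|s^\xi\|=O(s^{-N})$, and that a convergent curve $s^\xi v$ converges at a rate $O(s^\kappa)$ with $\kappa>0$.

The *null cone* is $\mathcal N=\pi^{-1}(0)$. Given a splitting into submodules and an integer $M\ge1$, consider the dilation $d_s(v_1,v_2)=(s^Mv_1,sv_2)$. Choose bihomogeneous generators of positive degree for the invariants. A sum of suitable even powers of them is a $d_s$-homogeneous invariant $q\ge0$ with zero set $\mathcal N$. We call $q$ a *gauge*.

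Unless stated otherwise, $d_sv=sv$. In that case $q\ge \mathrm{const}\cdot|\pi|^{\deg q}$. Hence every invariant neighborhood of $0$ contains $\{q\le\eta\}$ for some $\eta>0$.

#### 3) Four lemmas

The first lemma is a conical form of the slice theorem (compare [15, Theorem 3.1]). It is proved by the usual convexity argument.

**Lemma 1.** *There are finitely many unit vectors $v_\alpha\in\mathcal M$ with the following properties.*

*The stabilizer $\Gamma_\alpha$ of $v_\alpha$ is reductive, and $N_\alpha=(\mathfrak gv_\alpha+\mathbb Rv_\alpha)^\perp$ is a $\Gamma_\alpha$-module. For an invariant open semialgebraic set $S_\alpha\subset N_\alpha$ containing $0$, the map*
$$(r,[g,n])\mapsto r\,g(v_\alpha+n) \tag{5}$$
*is a diffeomorphism from $(0,\infty)\times(\Gamma\times_{\Gamma_\alpha}S_\alpha)$ onto an open set $\mathcal T_\alpha\subset V\setminus\mathcal N$, called a tube.*

*Moreover, $1=\sum\omega_\alpha$ on $V\setminus\mathcal N$. Each $\omega_\alpha\ge0$ is tempered, invariant and homogeneous of degree zero. It vanishes outside an invariant semialgebraic cone $\Sigma_\alpha\subset\mathcal T_\alpha$ that is closed in $V\setminus\mathcal N$.*

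*Proof.* Let $v\in\mathcal M$ be a unit vector. If $k\exp(\xi)v=v$, the convex function $t\mapsto|\exp(t\xi)v|^2$ is minimal at $0$ and at $1$. This forces $\xi v=0$. So $\Gamma_v$ is stable under transposition, and it preserves $(\mathfrak gv)^\perp=\mathbb Rv\oplus N$.

The map $[g,n]\mapsto g(v+n)$ on $\Gamma\times_{\Gamma_v}(\mathbb Rv\oplus N)$ is injective on $K[1,0]$ and is a local diffeomorphism there. It therefore has a $K$-equivariant inverse $j$ near $Kv$. By (R1), for small $\eta$ the domain of $j$ contains
$$A=\{w:|w|<1+\eta,\ \operatorname{dist}(\pi(w),Kv)<\eta\}.$$
If $w$ and $k\exp(\xi)w$ lie in $A$, convexity keeps $\exp(t\xi)w$ in $A$ for $0\le t\le1$. Uniqueness of integral curves then gives $j(gw)=gj(w)$ whenever $w,gw\in A$. Thus our map is an open embedding on $\Gamma j(A)$.

Let $q_N$ be a gauge of $N$, and let $S=\{q_N<\eta'\}$ with $\eta'$ small. On $S$, the value $q(v+n)$ is close to $q(v)>0$. Hence an equality $rg(v+n)=r'g'(v+n')$ forces $r/r'$ to be close to $1$. The embedding just obtained then gives $r=r'$ and $[g,n]=[g',n']$. So (5) is a diffeomorphism onto an open cone $\mathcal T\subset V\setminus\mathcal N$.

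Choose a closed ball $B$ about $Kv$ in $\mathcal M/K$ whose $K$-orbits lie in $\mathcal T$. The cone
$$\{w\notin\mathcal N:\pi(w)/|\pi(w)|\in B\}$$
is an invariant neighborhood of $v$. It lies in $\mathcal T$ and is closed in $V\setminus\mathcal N$. For small $\eta''$ it contains the image $\Sigma$ of $\{q_N\le\eta''\}$ under (5). Therefore $\Sigma$ is closed in $V\setminus\mathcal N$.

Put $b=\beta(q_N(n)/\eta'')$ on $\mathcal T$, and $b=0$ elsewhere. The unit sphere of $\mathcal M$ is compact, so finitely many of the sets $\operatorname{int}\{b=1\}$ cover it. These sets are invariant cones, so they cover $V\setminus\mathcal N$. Take $\omega_\alpha=b_\alpha/\sum b_{\alpha'}$. ∎

**Lemma 2.** *Let $\Phi:T\times V\to W$ be equivariant, zero on $T\times\mathcal N$, and smooth elsewhere. Let $d_s$ be any dilation as above. Suppose that $\Phi(t,d_sw)$, extended by zero to $s\le0$, is smooth on $T\times\mathbb R\times(V\setminus\mathcal N)$. Then $\Phi$ is smooth, and flat on $T\times\mathcal N$.*

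*Proof.* Put $[v]=|v_1|^{1/M}+|v_2|$. Let $\rho$ be the root of the gauge that has $d_s$-degree one, scaled so that $\rho\le[\,\cdot\,]$.

Each $w\in\mathcal N$ with $[w]=1$ satisfies $[gw]<\frac12$ for some $g$. By compactness and homogeneity, there are $\eta>0$ and a finite subset of $\Gamma$ with this property: whenever $\rho(v)\le\eta[v]$, one of its elements at least halves $[v]$.

For $v\notin\mathcal N$, this halving can be repeated at most $\log_2([v]/\rho(v))$ times. It yields $g$ such that
$$gv=d_{\rho(v)}w,\qquad \rho(w)=1,\qquad [w]\le1/\eta,\qquad \|g\|\le([v]/\rho(v))^N,$$
with $N$ fixed. Such vectors $w$ form a compact subset of $V\setminus\mathcal N$. By the hypothesis and (3), every derivative of $\Phi$ is $O(\rho^\infty)$ on bounded sets. ∎

**Lemma 3.** *Let $p=(p_i)$ and $(P_j)$ be homogeneous generators of the invariant polynomials and of the equivariant polynomial maps $V\to W$. For $k\ge0$, let $c_k(t,v)$ be equivariant, smooth in $t$, and a homogeneous polynomial of degree $k$ in $v$. Then $\sum c_k$ is the Taylor series at $v=0$ of a map*
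$$\sum_j\ell_j(t,p(v))P_j(v)$$
*with smooth $\ell_j$. One can arrange that $\ell_j(t,\cdot)=0$ whenever all the $c_k(t,\cdot)$ vanish.*

*Proof.* Using a linear right inverse in each degree, write $c_k=\sum_jc_{jk}(t,p)P_j$ with $c_{jk}$ weighted homogeneous. Apply Borel's lemma with parameters to $\sum_kc_{jk}$. Borel's construction multiplies the terms by cutoffs and adds them, so it preserves vanishing at a given $t$. ∎

**Lemma 4.** *Let $D\subset T\times V$ be open and semialgebraic, and suppose it contains the closure of the orbit of each of its points. For every continuous semialgebraic invariant $R$ on $D$, there is a tempered invariant $\tilde R$ with $|\tilde R-R|<1$.*

*Proof.* We use induction on $\dim V$. On $D_0=\{t:(t,0)\in D\}$, choose a Nash function $R_0$ within $\frac12$ of $R(\cdot,0)$.

For $t\in D_0$, consider the numbers $\eta\le\min(1,\operatorname{dist}(t,T\setminus D_0))$ such that
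$$q(v)<\eta\ \Longrightarrow\ (t,v)\in D\ \text{ and }\ |R(t,v)-R(t,0)|<\tfrac12 .$$
Their supremum is semialgebraic in $t$ and locally bounded away from zero. By (4) and Efroymson's theorem, it has a positive Nash minorant $\eta(t)$.

Put $\theta=\beta(q(v)/\eta(t))$ for $t\in D_0$, and $\theta=0$ otherwise. At a point of $D$ with $t\notin D_0$ we have $q(v)>0$, so $\theta$ vanishes nearby. Thus $\theta$ and $\theta R_0$ are tempered on $D$, and $\theta=1$ near $D\cap(T\times\mathcal N)$.

For each tube, apply the induction hypothesis to $R(t,r(v_\alpha+n))$ on the set where $r>0$ and this expression is defined, with $(t,r)$ as parameter. This gives functions $R_\alpha(t,r,n)$. The convex combination
$$\tilde R=\theta R_0+(1-\theta)\sum\omega_\alpha R_\alpha$$
has the required properties. When $V=0$ there are no tubes, which starts the induction. ∎

### D. Characterization of the invariant pre-observers

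**Theorem 1.** *Under (A1)–(A3), there is a complete finite family of terms $(\Omega_j,I_j,C_j)$ on $\mathcal X\times\mathcal U\times\mathcal Y$, independent of $f$. In particular, $\dot{\hat x}=F(\hat x,u,y)$ is a smooth invariant pre-observer if and only if*
$$F(\hat x,u,y)=f(\hat x,u)+\sum_{j}\ell_j\big(I_j(\hat x,u,y)\big)\,C_j(\hat x,u,y) \tag{6}$$
*for some gains $\ell_j$.*

The gains are chosen independently of one another, and (6) holds at every point. There is no bound on $\dim G$.

We deduce Theorem 1 from the following statement.

**Theorem 2.** *Let $H$ satisfy (A1), and let $V$ and $W$ be $H$-modules. Then the smooth equivariant maps $V\to W$ admit a complete finite family of terms.*

Its proof needs two more lemmas. The first treats reductive groups, with the control on parameters that is used later.

**Lemma 5.** *For modules $V,W$ of a reductive group $\Gamma$, there is a finite family of terms that is complete with parameters. That is, for every $T$, both conditions of Definition 2 hold for maps $\Phi$ on $T\times V$ and jointly smooth gains $\ell_j(t,\cdot)$. The gains representing $\Phi$ can be chosen to vanish at every $t$ for which $\Phi(t,\cdot)=0$.*

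*Proof.* We use induction on $\dim V$. Take first the terms $(V,p,P_j)$ of Lemma 3. Next, for each tube and each term $(\Omega',I',Q')$ for the $\Gamma_\alpha$-equivariant maps $N_\alpha\to W$, take the term
$$I=(r,I'(n)),\qquad Q=\omega_\alpha\, gQ'(n).$$
It is defined at the points $rg(v_\alpha+n)$ with $n\in S_\alpha\cap\Omega'$, and $r$ counts among its positive invariants.

For any gain, $\Phi'(t,r,n)=\ell(t,r,I'(n))Q'(n)$ is smooth by induction. It is flat for $n\notin\Omega'$ and zero for $r\le0$. At the point $sw$, where $w=rg(v_\alpha+n)$, the new product equals $\omega_\alpha(w)\,g\,\Phi'(t,sr,n)$. Lemma 2 now gives the first condition of Definition 2.

Conversely, let $\Phi$ be smooth and equivariant. Subtract the map that Lemma 3 associates with its Taylor series. The remainder $\Phi_1$ is flat on $T\times\{0\}$. By (R2) and (3), it vanishes on $T\times\mathcal N$.

The map $\Phi_1(t,r(v_\alpha+n))$, extended by zero to $r\le0$, is smooth and $\Gamma_\alpha$-equivariant. By induction it is represented by gains that vanish for $r\le0$. Since $\Phi_1=\sum\omega_\alpha\Phi_1$ off the null cone, this gives a representation of $\Phi$. Every step preserves vanishing at a given $t$. ∎

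Now let $\mathbb E$ be a two-dimensional $\Gamma$-module, and put $O=V\times(\mathbb E\setminus0)$. Let $\Pi$ be the set of $(v,e)\in O$ for which some $\xi\in\mathfrak p$ satisfies
$$\xi|_{\mathbb E}\ne0,\qquad \operatorname{tr}\xi|_{\mathbb E}\le0,\qquad s^\xi(v,e)\text{ converges in }V\times\mathbb E\text{ as }s\downarrow0. \tag{7}$$
Such a $\xi$ has one negative and one nonnegative eigenvalue on $\mathbb E$.

Let $\Gamma$ act on an extra variable $z\in\mathbb R$ by $(\det g|_{\mathbb E})^{-2}$. By (R2), for $(v,e)\in O$,
$$(v,e)\in\Pi\iff\overline{\Gamma(v,e,1)}\ \text{ meets }\ \{e=0\}\cup\{z=0\}. \tag{8}$$
In particular $\Pi$ is invariant, because rescaling $z$ commutes with the action.

**Lemma 6.** *For every smooth equivariant $\Phi:T\times O\to W$, there is a smooth equivariant $\hat\Phi:T\times V\times\mathbb E\to W$ such that $\Phi-\hat\Phi$ is flat on $T\times\Pi$. One can arrange that $\hat\Phi(t,\cdot)=0$ whenever $\Phi(t,\cdot)=0$.*

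*Proof.* We use induction on $\dim V$, for all $\Gamma$, $\mathbb E$ and $T$ at once. If every nonzero $\xi|_{\mathbb E}$ with $\xi\in\mathfrak p$ is definite, then $\Pi$ is empty and we take $\hat\Phi=0$. Two cases remain.

*Case I: some $\xi|_{\mathbb E}$ is indefinite.* Put $\mathbb E'=\mathbb E$ and $\mathbb E''=0$.

*Case II: none is indefinite, but some $\xi|_{\mathbb E}$ has rank one.* A plane of symmetric $2\times2$ matrices contains a nonzero traceless matrix, so this $\xi|_{\mathbb E}$ spans the image of $\mathfrak p$. Its image $\mathbb E'$ and its kernel $\mathbb E''$ are therefore $\Gamma$-invariant. We pass to the subgroup of index at most two that acts trivially on $\mathbb E''$. This does not change $\Pi$, and averaging $\hat\Phi$ over the cosets at the end restores equivariance.

In both cases let $\mathcal N'$ be the null cone of $V\oplus\mathbb E'$, and put
$$d_s(v,e',e'')=(s^Mv,se',e'')$$
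with $M$ a large integer. In Lemmas 2 and 3 we treat $e''$ as a parameter.

*a) An expansion with polynomial coefficients.* Choose $\xi$ as in the case at hand, and let $(e^1,e^2)$ be eigencoordinates on $\mathbb E$. Scale $\xi$ so that its eigenvalues are $1$ and $-b$. Thus $b>0$ in Case I and $b=0$ in Case II.

In Case I, equivariance gives, for $w=(v,e^1,e^2)$,
$$\Phi(t,d_sw)=s^\xi\,\Phi\big(t,\;s^Ms^{-\xi}v,\;e^1,\;s^{1+b}e^2\big).$$
For large $M$ and $e^1\ne0$, Taylor's formula at $(t,0,e^1,0)$ yields an asymptotic expansion
$$\Phi(t,d_sw)\sim\sum_\kappa s^\kappa c_\kappa(t,w). \tag{9}$$
Only finitely many of the real exponents $\kappa$ lie below any given bound. The expansion holds locally uniformly, with all derivatives in $(t,w)$. Each $c_\kappa$ is a polynomial of bounded degree in $(v,e^2)$.

Using $-\xi/b$ instead of $\xi$, we get an expansion on $\{e^2\ne0\}$ whose coefficients are polynomials in $(v,e^1)$. The two expansions agree on the overlap. Interpolation in $(v,e^2)$, at nodes with $e^2\neq0$, then shows that $c_\kappa$ is a polynomial in $(v,e)$ with coefficients smooth in $t$.

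In Case II,
$$\Phi(t,d_sw)=s^\xi\,\Phi(t,s^Ms^{-\xi}v,e^1,e^2),$$
which gives (9) on $\{e^1\ne0\}$ with smooth coefficients. On $\{e^2\ne0\}$, Taylor's formula at $(t,0,0,e^2)$ gives (9) with coefficients that are polynomials of bounded degree in $(v,e^1)$. Interpolate at nodes with $e^1\ne0$ and use continuity at $e^2=0$. It follows that $c_\kappa$ is a polynomial in $(v,e^1)$ whose coefficients are smooth in all $(t,e^2)$.

In both cases, uniqueness of the expansion shows that $c_\kappa$ is equivariant and $d_s$-homogeneous of degree $\kappa$. It is therefore zero unless $\kappa$ is a nonnegative integer. Regroup $\sum c_\kappa$ by ordinary degree. Lemma 3 gives a smooth equivariant $\Phi_0$ on $T\times V\times\mathbb E$ with this Taylor series. For $\Phi_1=\Phi-\Phi_0$ we obtain
$$(\partial^m\Phi_1)(t,d_sw)=O(s^\infty)\quad\text{for all }m,\text{ locally uniformly on }T\times O. \tag{10}$$

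*b) $\Phi_1$ is flat at each $(v,e)\in\Pi$ with $(v,e')\in\mathcal N'$.* We omit $t$. Take $\xi$ as in (7), and let $w_0\in\mathcal N'\cap\ker\xi$ be the limit of $s^\xi(v,e')$.

The centralizer of $\xi$ is reductive and preserves $\ker\xi$. The eigenspaces of $\operatorname{ad}\xi$ with nonzero eigenvalue map $\ker\xi$ into its orthogonal complement. Hence a vector of $\ker\xi$ that is minimal for the centralizer is minimal for $\Gamma$. The only such vector in $\mathcal N'$ is $0$. By (R2), some $\xi'\in\mathfrak p$ commuting with $\xi$ satisfies $s^{\xi'}w_0\to0$.

Replace $\xi$ by $\xi+\eta\xi'$, with $\eta>0$ small. Then $s^\xi(v,e')\to0$, and $\xi$ still has a negative eigenvalue on $\mathbb E$. Scale this eigenvalue to $-1$, and let $e_-$ be a corresponding eigenvector.

In Case II, $e_-$ spans $\mathbb E'$. Hence $e'=0$ and $s^\xi(v,e)\to(0,e)$. This limit is fixed by $d_s$, so $\Phi_1$ is flat there by (10). By (3), it is flat at $(v,e)$.

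In Case I, $\xi e=ae$ for some $a>0$, and
$$s^\xi d_s(0,e+e_-)=(0,\,s^{1+a}e+e_-),\qquad s^\xi(v,e+se_-)=(s^\xi v,\,s^ae+e_-).$$
The first identity, with (10) and (3), shows that $\Phi_1$ is flat at $(0,e_-)$. The right side of the second identity tends to that point at a rate $O(s^\kappa)$ with $\kappa>0$. By (3), all derivatives of $\Phi_1$ at $(v,e+se_-)$ tend to zero. So $\Phi_1$ is flat at $(v,e)$.

*c) The other points of $\Pi$.* For each tube of $V$, put
$$\Phi_\alpha(t,r,n,e)=\Phi_1(t,d_r(v_\alpha+n,e))\quad\text{for }r>0,$$
and $\Phi_\alpha=0$ for $r\le0$. This map is smooth by (10). The induction hypothesis for $(\Gamma_\alpha,N_\alpha)$ gives a map $\hat\Phi_\alpha$ that vanishes for $r\le0$. Define $\tilde\Phi_\alpha$ on $T\times\mathcal T_\alpha\times\mathbb E$ by
$$\tilde\Phi_\alpha\big(t,d_r\,g(v_\alpha+n,e)\big)=g\,\hat\Phi_\alpha(t,r,n,e).$$

Write the $d_s$-gauge of $V\oplus\mathbb E'$ as $q_1+q_2$, where $q_1$ collects the generators that do not involve $e'$. Off $\mathcal N'$, put $\theta=\beta(q_2/(q_1+q_2))$. This function equals $1$ near $e'=0$. On its support, $v$ lies outside the null cone of $V$. Define
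$$\hat\Phi_1=(1-\theta)\Phi_1+\theta\sum_\alpha\omega_\alpha(v)\tilde\Phi_\alpha$$
off $\mathcal N'\times\mathbb E''$, and $\hat\Phi_1=0$ on that set. By (10) and Lemma 2, $\hat\Phi_1$ is smooth on $T\times V\times\mathbb E$ and flat on $T\times\mathcal N'\times\mathbb E''$.

By b), it remains to check that $\Phi_1-\tilde\Phi_\alpha$ is flat at each point $d_rg(v_\alpha+n,e)\in\Pi$ whose $V$-component lies in $\Sigma_\alpha$. The orbit closure of that component stays in $\Sigma_\alpha\subset\mathcal T_\alpha$. Moreover,
$$\mathcal T_\alpha\times\mathbb E\times\mathbb R\;\cong\;(0,\infty)\times\big(\Gamma\times_{\Gamma_\alpha}(S_\alpha\times\mathbb E\times\mathbb R)\big),$$
and under this identification $\Gamma$-orbit closures correspond to $\Gamma_\alpha$-orbit closures. By (8), the point $(n,e)$ belongs to the set $\Pi$ of $(\Gamma_\alpha,N_\alpha)$. There $\Phi_\alpha-\hat\Phi_\alpha$ is flat, as required.

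Take $\hat\Phi=\Phi_0+\hat\Phi_1$. Every step preserves vanishing at a given $t$. If $V=0$ there are no tubes, which starts the induction. ∎

*Proof of Theorem 2.* By Lemma 5 we may assume that $H$ has the form (2).

*a) The first family of terms.* Let $\mathbb E=\mathbb R^2$, with basis $e_1,e_2$, and let
$$\Gamma=\{(l,A)\in L\times GL_2(\mathbb R):\det A=\chi(l)^{-1}\}.$$
This group is reductive and acts transitively on $\mathbb E\setminus0$. The stabilizer of $e_1$ is $H$, embedded by
$$l\mapsto\big(l,\operatorname{diag}(1,\chi(l)^{-1})\big),\qquad \mathsf u(c)\mapsto\Big(1,\begin{pmatrix}1&c\\0&1\end{pmatrix}\Big).$$

Every $H$-module extends to $\Gamma$. To see this, choose an $L$-invariant complement $B_k$ of $\ker\mathsf N^k+\mathsf N\ker\mathsf N^{k+2}$ in $\ker\mathsf N^{k+1}$. The Jordan decomposition identifies the module with $\bigoplus_k B_k\otimes\operatorname{Sym}^k\mathbb E$, by $\mathsf N^jb\mapsto b\otimes\mathsf N^je_2^k$. Let $(l,A)$ act on the $k$-th summand by $\chi(l)^k\,l\otimes\operatorname{Sym}^kA$.

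A smooth $H$-equivariant $\Phi:V\to W$ now lifts to a smooth $\Gamma$-equivariant map on $O$, namely
$$(v,ge_1)\mapsto g\,\Phi(g^{-1}v). \tag{11}$$
By Lemma 6,
$$\Phi=\hat\Phi(\cdot,e_1)+\Phi^\flat,$$
where $\Phi^\flat$ is flat outside $D_+=\{v:(v,e_1)\notin\Pi\}$. Apply Lemma 5 to $\Gamma$ acting on $V\oplus\mathbb E$, and restrict the terms to $e=e_1$. This family represents $\hat\Phi(\cdot,e_1)$. It remains to represent $\Phi^\flat$.

*b) A moving frame on $D_+$.* Choose multihomogeneous generators of the $\Gamma$-invariants in $(v,e,z)$. Form all products of a generator of positive degree in $e$ with a generator of positive degree in $z$. Let $\delta$ be a sum of even powers of these products that is homogeneous in $z$, of degree $m>0$.

Put $\delta_0(v)=\delta(v,e_1,1)$. By (8) and (R3), $D_+=\{\delta_0>0\}$. Also
$$\delta_0(\mathsf u(c)lv)=\chi(l)^{-2m}\delta_0(v).$$
By Euler's identity, for $v\in D_+$ the covector $\partial_e\delta(v,e_1,1)$ is positive on $e_1$. Its kernel is thus spanned by a vector $c(v)e_1+e_2$, where $c(\cdot)$ is Nash. Invariance of $\delta$ gives
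$$c(\mathsf u(c')lv)=c'+\chi(l)c(v).$$

If $|\chi|\equiv1$, put $\gamma(v)=\mathsf u(c(v))$. Otherwise, take an algebraic one-parameter subgroup $(0,\infty)\to L$ on which $\chi$ is not constant. Let $a(v)$ be its unique element with $\delta_0(a(v)^{-1}v)=1$, and put $\gamma(v)=\mathsf u(c(v))a(v)$.

In both cases $\gamma:D_+\to H$ is Nash. Write $v^\circ=\gamma(v)^{-1}v$, and let $L_1$ be the reductive group $\{l\in L:|\chi(l)|=1\}$. The transformation rules for $c$ and $\delta_0$ give
$$\gamma(gv)^{-1}g\,\gamma(v)\in L_1\qquad(g\in H). \tag{12}$$
From now on $\pi$ refers to $L_1$ acting on $V$. By (12), the map $v\mapsto\pi(v^\circ)$ is $H$-invariant.

*c) A larger set of flatness.* Write $v\sim v'$ if $(v,v')$ lies in the closure of $\{(w,gw):w\in V,\ g\in H\}$. In that case, curve selection gives semialgebraic curves with $w(s)\to v$ and $g(s)w(s)\to v'$. They converge at a rate $O(s^\kappa)$ with $\kappa>0$, and $\|g(s)\|=O(s^{-N})$. By (3), flatness of $\Phi^\flat$ at $v'$ implies flatness at $v$.

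Let $Z$ be the closure of $\{v:v\sim v'\text{ for some }v'\notin D_+\}$, and put
$$D=\{v:\overline{L_1v}\cap Z=\emptyset\}\subset D_+ .$$
Then $\Phi^\flat$ is flat on $Z$, and hence everywhere outside $D$. The set $D$ is semialgebraic. By (R1), it is open and contains the $L_1$-orbit closures of its points.

The set $D$ is also $H$-invariant. Indeed, $Z$ is $H$-invariant. In the definition of $D$ we may replace $L_1$ by its finite-index subgroup $L_0=\ker\chi\subset L$, and $L_0$ is normal in $H$.

*d) Two further invariants.* Define
$$\sigma_0(v)=\min\Big\{\operatorname{dist}(\pi(v^\circ),Z),\ \frac1{1+|\pi(v^\circ)|}\Big\}\quad\text{on }D,\qquad \sigma_0=0\quad\text{off }D,$$
and
$$R(v)=\inf_{g\in H}|gv|.$$
Both functions are semialgebraic and $H$-invariant, and $\sigma_0>0$ on $D$.

We claim that $\sigma_0$ is continuous on $V$. Continuity on $D$ follows from (R1). Suppose that $v_k\to v'$ with $\sigma_0(v_k)$ bounded away from zero; we must show that $v'\in D$. Along a subsequence, points of $\pi(v_k^\circ)$ converge to a minimal vector $v_*\notin Z$. We have $v_*\sim v'$, so $v'\in D_+$. By continuity, $v_*\in\pi(v'^\circ)$. Hence $v'^\circ\in D$, and $v'\in D$.

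We claim next that $R$ is continuous on $D$. Let $v_*$ lie in the closed $L_0$-orbit of $\overline{L_0v}$. Clearly $R(v)\le R(v_*)$. For $g\in H$, normality shows that $L_0gv_*$ is the closed orbit in $\overline{L_0gv}$. It therefore contains a vector of norm at most $|gv|$. So $R(v)=R(v_*)$. Applied to $v^\circ$, this shows that $R(v)$ depends only on $\pi(v^\circ)$.

The function $R$ is upper semicontinuous. Let $v_k\to v\in D$. After passing to a subsequence, choose $g_k$ so that $g_kv_k\to v'$ with $|v'|=\liminf R(v_k)$. Then $\sigma_0(v')=\sigma_0(v)>0$, so $v'\in D$ and $\pi(v'^\circ)=\pi(v^\circ)$. Hence $R(v)=R(v')\le|v'|$. This proves the claim.

Apply Lemma 4, for the group $L_1$, to $R$ and to $2/\sigma_0$. Evaluate both approximations at $v^\circ$, and invert the second. We obtain tempered $H$-invariants $\tau$ and $\sigma$ on $D$ with
$$|\tau-R|<1,\qquad \sigma_0/3<\sigma<\sigma_0 .$$

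*e) The second family of terms.* By (4), we can fix $N$ so that $\sigma(v)^Nv^\circ$ is bounded on bounded subsets of $D$. Let $(\Omega_j,I_j,Q_j)$ be the terms of Lemma 5 for the $L_1$-equivariant maps $V\to W$. On $\{v\in D:\sigma^Nv^\circ\in\Omega_j\}$, take the invariants and the map
$$\big(\sigma,\ \tau,\ I_j(\sigma^Nv^\circ)\big),\qquad \gamma(v)\,Q_j(\sigma^Nv^\circ), \tag{13}$$
where $\sigma$ counts among the positive invariants. By (12), these are terms for $H$.

With any gain, such a term has the form $\gamma(v)\Psi(\sigma,\tau,\sigma^Nv^\circ)$ on $D$. Here $\Psi$ is smooth and vanishes when its first argument is $\le0$. As $v$ approaches a point outside $D$, we have $\sigma\to0$. The other arguments remain bounded, since $|\tau|\le|v|+1$. Thus the derivatives of $\Psi$ are $O(\sigma^\infty)$. By (4), those of $\gamma,\sigma,\tau,v^\circ$ grow at most like powers of $1/\sigma$. The product is therefore smooth on $V$ and flat outside $D$. Inside $D$, it is flat wherever $\sigma^Nv^\circ\notin\Omega_j$, by Lemma 5. This is the first condition of Definition 2.

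To represent $\Phi^\flat$, define an $L_1$-equivariant map on $\mathbb R^2\times V$ by
$$\Psi(a,b,w)=\beta\Big(\frac a{\sigma(v)}-1\Big)\,\beta\big(b-\tau(v)\big)\,\Phi^\flat(v),\qquad v=a^{-N}w,$$
when $a>0$ and $v\in D$. Put $\Psi=0$ otherwise. This map is smooth for $a>0$, because $\sigma\to0$ at the boundary of $D$.

Now let $a\downarrow0$ with $(b,w)$ bounded. On the support of $\Psi$, the number $\sigma(v)$ is comparable to $a$, the norm $|v|$ is $O(a^{-N})$, and $R(v)$ is bounded. Since $R$ is continuous, the function
$$v\mapsto\inf\{\|g\|:g\in H,\ |gv|<R(v)+1\}$$
is moderate. By (4), some $g$ with $\|g\|=O(a^{-N'})$ moves $v$ into a fixed ball.

On that ball, Łojasiewicz's inequality bounds the distance to $V\setminus D$ by a constant times a positive power of $\sigma_0$. So all derivatives of $\Phi^\flat$ are $O(\sigma_0^\infty)$ there. By (3) and (4), all derivatives of $\Psi$ are $O(a^\infty)$. Hence $\Psi$ is smooth.

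Lemma 5 represents $\Psi$ by gains that vanish for $a\le0$. Finally, on $D$,
$$\gamma(v)\,\Psi(\sigma,\tau,\sigma^Nv^\circ)=\gamma(v)\,\Phi^\flat(v^\circ)=\Phi^\flat(v),$$
and $\Phi^\flat=0$ off $D$. Thus the family (13) represents $\Phi^\flat$. Neither family depends on $\Phi$, so their union is complete. ∎

*Proof of Theorem 1.* By (A2),
$$\mathcal X\times\mathcal U\times\mathcal Y\cong G\times_H(\mathcal X_0\times\mathcal U\times\mathcal Y).$$
On the fiber, replace $y$ by $\varepsilon=h(x_0,u)-y$. This is an $H$-equivariant diffeomorphism onto the module $V=\mathcal X_0\oplus\mathcal U\oplus\mathcal Y$.

By (A3), restriction to the fiber identifies corrections with smooth $H$-equivariant maps $k:V\to W_0$ that vanish at $\varepsilon=0$. These are exactly the maps $k=\Lambda\varepsilon$ with $\Lambda:V\to\operatorname{Hom}(\mathcal Y,W_0)$ smooth and equivariant. Indeed, given $k$ one can take
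$$\Lambda(x_0,u,\varepsilon)=\int_0^1(\partial_\varepsilon k)(x_0,u,s\varepsilon)\,ds .$$
Theorem 2 gives a complete family $(\Omega_j,I_j,Q_j)$ for the maps $\Lambda$. Extend $\Omega_j$, $I_j$ and $C_j=w(x_0)Q_j\varepsilon$ by the action of $G$. Both conditions of Definition 2 are preserved. ∎

When $H$ is trivial, it suffices to take $I_j=(x_0,u,\varepsilon)$ and to let $Q_j$ run over a basis of $\operatorname{Hom}(\mathcal Y,W_0)$. Then (6) is formula (1).

### E. Sharpness of the assumptions

**Theorem 3.** *Let $G=\mathbb R^k$ act on $\mathcal U=\mathbb R^m$ by polynomial maps that commute with a dilation having positive integer weights. Suppose that the algebra $A$ of invariant polynomials is not finitely generated. Let $G$ act trivially on $\mathcal X=\mathcal Y=\mathbb R$, and take $f=0$ and $h(x,u)=x$. Then there is no complete finite family of terms.*

*Proof.* Suppose there is one. Let $A_+$ be the ideal of invariants vanishing at $0$. For $a\in A_+$, write the correction $a(u)(y-\hat x)$ as $\sum\ell_j(I_j)C_j$. The summands with $0\notin\Omega_j$ are flat at the origin. Differentiate in $y$ at $\hat x=y=0$, where the $C_j$ vanish. As Taylor series at $u=0$, we get
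$$a(u)=\sum_{j:\,0\in\Omega_j}\ell_j\big(I_j(0,u,0)\big)\,\partial_yC_j(0,u,0).$$

So every $a\in A_+$ is a formal power series in finitely many fixed series $J_1,\dots,J_s$. These series have no constant term, and their weighted homogeneous components are invariant.

Consider classes in the product of the graded pieces of $A_+/A_+^2$. A product of two or more of the $J_i$ has class zero. The class of $a$ is therefore a linear combination of the classes of the $J_i$. Hence $\dim A_+/A_+^2\le s$. By induction on the degree, $A$ is finitely generated, a contradiction. ∎

Theorem 3 applies in the following situations.

* Totaro [17, Theorem 0.1] gives a rational linear action of $\mathbb R^3$ on $\mathbb R^{18}$ whose invariants are not finitely generated.
* The preprint [18] gives such an action of $\mathbb C^2$ on some $\mathbb C^m$. Restrict it to $\mathbb R^2$ and regard $\mathbb C^m$ as a real space. The complexified algebra of real invariants maps onto the algebra of holomorphic invariants, by setting the conjugate variables to zero. So it is not finitely generated either. Granting [18], "one" cannot be replaced by "two" in (A1).
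* Daigle and Freudenburg [19] show that the polynomial invariants of the flow of $u_1^3\partial_2+u_2\partial_3+u_3\partial_4+u_1^2\partial_5$ are not finitely generated. This flow commutes with the dilation of weights $(1,3,3,3,2)$. So the linearity in (A2) cannot be dropped, even for $H=\mathbb R$.

## III. Examples

### A. Mass and enthalpy in a tank

Let $x_1$ be the mass and $x_2$ the enthalpy, with drain rate $u_1$ and heat flow $u_2$:
$$\dot x_1=-u_1x_1,\qquad \dot x_2=-u_1x_2+u_2,\qquad y=x_1 .$$
We take $\mathcal X=\mathbb R^2$. A change of reference enthalpy acts by $x_2\mapsto x_2+cx_1$, so $H=G=\mathbb R$. On $x_1=0$, every invariant vector field is a multiple of $\partial_2$. There is thus no invariant frame at those states.

A correction $(C^1,C^2)$ satisfies $\hat x_1\partial_2C^1=0$ and $\hat x_1\partial_2C^2=C^1$. Hence $C^2$ is affine in $\hat x_2$. With $\varepsilon=\hat x_1-y$, the invariant pre-observers are
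$$\dot{\hat x}_1=-u_1\hat x_1+\ell_1\varepsilon\hat x_1,\qquad \dot{\hat x}_2=-u_1\hat x_2+u_2+(\ell_1\hat x_2+\ell_2)\varepsilon,$$
where $\ell_1$ and $\ell_2$ are arbitrary smooth functions of $(\hat x_1,u_1,u_2,\varepsilon)$.

Adding the change of energy unit $(x_2,u_2)\mapsto(ax_2,au_2)$, $a>0$, gives the affine group, which is of the form (2) with $\chi(a)=a$. Then $\ell_1$ must be independent of $u_2$, and $\ell_2$ must be linear in $u_2$.

### B. Mass, momentum and energy

Let $x\in\mathbb R^3$ collect mass, momentum and energy, and let $\nu=(0,0,1)$. The system
$$\dot x=-u_1x+u_2\nu,\qquad y=x_1$$
is invariant under the Galilean boost
$$x\mapsto\big(x_1,\ x_2+cx_1,\ x_3+cx_2+\tfrac12c^2x_1\big).$$
The function $J=2x_1x_3-x_2^2$ is invariant, and $J\le0$ when $x_1=0$. Let $\phi\neq0$ be a smooth function that vanishes on $(-\infty,1]$. Then
$$\Lambda(x)=\phi(J)\,x_1^{-2}\,\nu$$
extends by zero to a smooth equivariant map on $\mathbb R^3$. So $\Lambda(\hat x)(\hat x_1-y)$ is a correction.

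The matrix $\operatorname{diag}(r,r^{-1})\in SL_2$ acts on $x$ by $(r^{-2}x_1,x_2,r^2x_3)$. The lift (11) of $\Lambda$ therefore equals $r^{-2}\Lambda(x)$ at $(x,re_1)$, which blows up as $r\to0$.

Polynomial equivariant maps have polynomial lifts, by the classical transfer argument. Hence $\Lambda$ is not of the form $\sum\ell_j(p)P_j$ that suffices for compact groups. It is not represented by the first family in the proof of Theorem 2 either. The terms (13) are needed.

## IV. Conclusion

Under (A1)–(A3), finitely many free gain functions describe all smooth symmetry-preserving pre-observers, globally and across singular orbits. The residual group may combine a shear with any reductive group. For larger unipotent radicals, or for nonlinear residual actions, such a description can fail to exist.

The terms come from compactness and approximation arguments. We give no bound on their number, and the gains representing a given pre-observer need not be unique. As in [1], the choice of gains that make the observer converge is a separate problem.
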